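\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\HH}{\mathcal H}
\newcommand{\NN}{\mathbf N}
\newcommand{\RR}{\mathbb R}
\newcommand{\ct}{^{\mathsf H}}
\renewcommand{\theenumi}{\alph{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{\bf Finite Termination of Policy Gradient-based Algorithms\\ for Continuous-time Linear Quadratic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Direct policy updates for the continuous-time Linear-Quadratic-Regulator (LQR) are known to approach the optimal gain in the limit: linearly for gradient and natural gradient descent, and quadratically for the quasi-Newton iteration. We show that these updates can reach the optimal gain \emph{exactly}, through the choice of their scalar stepsizes alone. Let the system have $n$ states and $m$ inputs. For gradient descent, we first give a stepsize rule that brings any stabilizing gain into a fixed neighborhood of the optimum in a number of steps that is linear in the initial cost, up to logarithmic factors. If the Hessian at the optimum has simple eigenvalues, a generic condition, then $mn(mn+1)/2$ further steps suffice to land on the optimum. For the quasi-Newton iteration no such condition is needed, and the bound depends only on the dimensions: from every stabilizing gain, some sequence of at most $mn$ stepsizes in $(0,1)$ leads to the optimum through stabilizing gains of nonincreasing cost. The same bound holds for natural gradient descent when the input weight is a multiple of the identity. The proof is a Borsuk--Ulam argument based on a reflection of the set of stabilizing gains. Lastly, we show that the bound is attained by every controllable single-input system.
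\end{abstract}

\section{Introduction}
The optimal gain of the Linear-Quadratic-Regulator (LQR) is classically read off from the algebraic Riccati equation (ARE)~\cite{LR}. One may instead regard the cost as a function $f(K)$ of the feedback gain and minimize it directly~\cite{LA}. Interest in this approach was renewed when Fazel \emph{et al.}~\cite{Fazel} proved, for discrete-time systems, that gradient methods converge globally although $f$ is not convex.

For continuous-time systems, Bu, Mesbahi and Mesbahi~\cite{BMM} analyzed three such updates. They proved that gradient descent and natural gradient descent converge linearly from every stabilizing gain $K_0$, at rates depending on $K_0$~\cite[Theorems 4.6 and 5.7]{BMM}. They also proved that the quasi-Newton iteration preserves stability for all stepsizes in $(0,1)$, and that it converges quadratically for the stepsize $1/2$, where it becomes the iteration of Kleinman~\cite{Kleinman}; see~\cite[Lemma 6.2 and Theorem 6.3]{BMM}. Linear convergence of gradient descent was also established in~\cite{MZSJ,FP}. For a fixed system, the constants in~\cite[Theorems 3.15 and 3.17]{FP} give $O(f(K_0)^5\log(f(K_0)/\varepsilon))$ steps for accuracy $\varepsilon$. The cost is not globally gradient dominated, but Cui, Jiang and Sontag~\cite{CJS,Sontag} showed that its gradient is bounded below away from the optimum. Combined with the smoothness constant of~\cite{FP}, this bounds by $O(f(K_0)^4)$ the number of steps needed to enter a fixed neighborhood of the optimum.

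All of these step counts grow without bound as $\varepsilon\to0$, and as $K_0$ deteriorates. In this paper we keep the three updates and change only their stepsizes. With $n$ states and $m$ inputs, our results are as follows.
\begin{itemize}
\item Gradient descent enters a fixed neighborhood of the optimal gain $K_*$ in $f(K_0)^{1+o(1)}$ steps. For generic data it can then reach $K_*$ exactly in at most $mn(mn+1)/2$ more steps (Theorem~\ref{thm:gd}).
\item For all data and every stabilizing $K_0$, the quasi-Newton iteration can reach $K_*$ exactly in at most $mn$ steps, with stepsizes in $(0,1)$ (Theorem~\ref{thm:qn}). So can natural gradient descent when the input weight is a multiple of the identity (Corollary~\ref{cor:ngd}).
\item For a controllable single-input system, no choice of stepsizes improves on $n$ quasi-Newton steps, except from a null set of initial gains (Theorem~\ref{thm:lower}).
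\end{itemize}
The stepsizes that bring gradient descent near $K_*$ are given by a rule. The terminating stepsizes depend on $K_0$ and on the data, and in general we prove only that they exist. We do not claim that finding them is cheaper than solving the ARE.

Finite termination is classical for convex quadratic functions, where one takes the inverse eigenvalues of the Hessian as stepsizes; see~\cite{HDL,XLSY} for recent stepsize rules with quadratic termination. That argument requires the gradient to be affine, which fails for LQR. Non-unit steps in Newton's method for the ARE appear in the exact line search of Benner and Byers~\cite{BB}, and in the double Newton step of Guo and Lancaster~\cite{GL}. Both speed up an infinite iteration. Our proof uses a double step as well, taken in the gain rather than in the Riccati variable, where it is an exact symmetry. Optimal closed-loop poles have been used as shifts in ADI-type Riccati solvers~\cite{BBu}, and they play a similar role in \S\ref{sec:example}. Our stepsize rule for gradient descent adapts the interleaving of long and short steps of Kelner \emph{et al.}~\cite{BSLS}, who treat sums of non-interacting strongly convex functions. We are not aware of an earlier finite termination theorem for any of the three policy updates.

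Notation is collected in \S\ref{sec:notation}. In \S\ref{sec:setup} we state the problem and derive frequency-domain estimates for the cost. Gradient descent is treated in \S\ref{sec:gd}. The natural gradient and quasi-Newton iterations are treated in \S\ref{sec:qn}, which does not depend on \S\ref{sec:gd}. An example follows in \S\ref{sec:example}, and open questions in \S\ref{sec:conclusion}.

\section{Notation and Preliminaries}\label{sec:notation}
We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms of a matrix, and $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms of a vector. The conjugate transpose of $M$ is $M\ct$. The space $\RR^{m\times n}$ of gains carries the inner product $\langle E,F\rangle=\Tr(E^\top F)$, and its dimension is $d=mn$. For a positive definite operator $P$ on this space, $\|E\|_P^2=\langle E,PE\rangle$.

Real rational matrix functions are evaluated at $s=i\omega$ unless stated otherwise. We put
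\[
\langle V,W\rangle=\frac1{2\pi}\int_\RR\Tr(V\ct W)\,d\omega,\qquad \|V\|_2^2=\langle V,V\rangle,\qquad \|V\|_\infty=\sup_\omega\|V(i\omega)\|.
\]
The stable, strictly proper ones form the space $RH_2$. We use the following standard facts.

\begin{proposition}\label{prop:facts}
Let $M_1,M_2,M$ be Hurwitz matrices.
\begin{enumerate}
\item The unique solution of $M_1^\top Z+ZM_2+O=0$ is $Z=\int_0^\infty e^{M_1^\top t}Oe^{M_2t}dt$.
\item Let $\Phi=(sI-M)^{-1}$. If $M^\top Z+ZM+O=0$, then $\Phi\ct O\Phi=Z\Phi+\Phi\ct Z$. If $MZ+ZM^\top+O=0$, then $\Phi O\Phi\ct=\Phi Z+Z\Phi\ct$.
\item If $V,W\in RH_2$ have compatible sizes, then $\int_\RR VW\,d\omega=0$.
\end{enumerate}
\end{proposition}

\section{Problem Setup and its Analytical Properties}\label{sec:setup}
\subsection{The cost function}
Consider the system $\dot x=Ax+Bu$ with $x\in\RR^n$, $u\in\RR^m$, and the running cost $x^\top Qx+u^\top Ru$. Our standing assumptions are those of~\cite{BMM}: $(A,B)$ is stabilizable, $Q\succeq0$, $R\succ0$, and no eigenvector of $A$ with eigenvalue on the imaginary axis lies in $\ker Q$. The initial states enter through a matrix $\Sigma\succ0$.

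Put $A_K=A-BK$ and $\HH=\{K:A_K\text{ is Hurwitz}\}$. For $K\in\HH$, define $X=X_K$ and $Y=Y_K\succ0$ by
\begin{equation}\label{eq:lyap}
A_K^\top X+XA_K+Q+K^\top RK=0,\qquad A_KY+YA_K^\top+\Sigma=0,
\end{equation}
and let $\NN_K=RK-B^\top X_K$. The cost $f(K)=\Tr(X_K\Sigma)$ is a rational function on the open set $\HH$, with $\nabla f(K)=2\NN_KY_K$~\cite[\S3]{BMM}. The ARE has a unique stabilizing solution~\cite{LR}. Equivalently, exactly one gain $K_*\in\HH$ satisfies $\NN_{K_*}=0$. A subscript $*$ refers to this gain. We have $\nabla^2f(K_*)[E,E]=2\Tr(E^\top REY_*)$, so the eigenvalues
\[
0<h_1\le\dots\le h_d
\]
of $\nabla^2f(K_*)$ are twice the products of an eigenvalue of $R$ and an eigenvalue of $Y_*$.

Write $D=K-K_*$ and $\Delta=X_K-X_*$. Then $\NN_K=RD-B^\top\Delta$, and subtracting the Lyapunov equations for $K$ and $K_*$ gives
\begin{equation}\label{eq:delta}
A_K^\top\Delta+\Delta A_K+D^\top RD=0.
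\end{equation}
In particular $\Delta\succeq0$. Since $A_K=A_*-BD$, equation~\eqref{eq:delta} can also be written as
\begin{align}
A_*^\top\Delta+\Delta A_K+D^\top\NN_K&=0,\label{eq:sylv}\\
A_*^\top\Delta+\Delta A_*+D^\top\NN_K+\NN_K^\top D-D^\top RD&=0.\label{eq:deltastar}
\end{align}
Throughout, $C$ denotes a positive constant that may change from line to line. It depends on the data $(A,B,Q,R,\Sigma)$, including the dimensions, but not on the gain under consideration.

\subsection{Frequency-domain estimates}
For $K\in\HH$ let $\Phi=(sI-A_K)^{-1}$ and $\Psi=\Phi_*BR^{-1/2}$, and define
\[
S=R^{1/2}(I-D\Phi B),\qquad U=R^{1/2}D\Phi\Sigma^{1/2},\qquad J(E)=SE\Phi\Sigma^{1/2}.
\]
The function $\Psi\in RH_2$ does not depend on $K$. The resolvent identity $\Phi=\Phi_*-\Phi_*BD\Phi$ gives
\begin{equation}\label{eq:resolvent}
\Phi B=\Psi S,\qquad \Phi\Sigma^{1/2}=\Phi_*\Sigma^{1/2}-\Psi U.
\end{equation}
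By~\eqref{eq:delta} and Parseval's identity, $f(K)-f(K_*)=\|U\|_2^2$. The derivative of $\Phi$ in the direction $E$ is $-\Phi BE\Phi$, so that of $U$ is $J(E)$. We abbreviate
\[
g=\nabla f(K),\qquad \Gamma=1+\|g\|_F.
\]
The first observation is that the gradient alone controls $S$, however large the gain or the cost may be. Part (b) is a version of Kalman's return difference identity~\cite{Kalman} for gains that need not be optimal.

\begin{lemma}\label{lem:freq}
For every $K\in\HH$:
\begin{enumerate}
\item $\|\NN_K\Phi\|_\infty\le\|g\|_F/\lambda_{\min}(\Sigma)$;
\item $S\ct S=R-\NN_K\Phi B-(\NN_K\Phi B)\ct$, and hence $\|S\|_\infty^2\le C\Gamma$;
\item $|\langle U,SVW\rangle|\le C\|g\|_F\|V\|_2\|W\|_2$ for all $V,W\in RH_2$ of compatible sizes.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $M=Y^{-1}\Phi$. Proposition~\ref{prop:facts}(b) gives $M\Sigma M\ct=M+M\ct$, so $\lambda_{\min}(\Sigma)\|M\|^2\le2\|M\|$. As $\NN_K\Phi=\frac12gM$, this proves (a).

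The same proposition applied to~\eqref{eq:delta} gives $\Phi\ct D^\top RD\Phi=\Delta\Phi+\Phi\ct\Delta$. Substituting this into $S\ct S$ proves (b). Substituting it into $S\ct U$ gives
\[
S\ct U=\NN_K\Phi\Sigma^{1/2}-B^\top\Phi\ct\Delta\Sigma^{1/2}.
\]
The last term is orthogonal to $VW$ by Proposition~\ref{prop:facts}(c). Hence $\langle U,SVW\rangle=\langle\NN_K\Phi\Sigma^{1/2},VW\rangle$, and (c) follows from (a) and the Cauchy--Schwarz inequality.
\end{proof}

Let $G_K$ be the positive semidefinite (Gauss--Newton) operator on $\RR^{m\times n}$ defined by
\[
\langle E,G_KE\rangle=2\|J(E)\|_2^2.
\]
By Lemma~\ref{lem:freq}(b), it can be evaluated without knowing $K_*$.

\begin{corollary}\label{cor:bounds}
\begin{enumerate}
\item If $1+f(K)-f(K_*)\le\bar f$, then $\|G_K\|\le C\Gamma\bar f$ and $\Gamma\le C\bar f^2$.
\item There is $\delta_0>0$ such that every $K\in\HH$ with $\|g\|_F\le\delta_0$ satisfies $\|K-K_*\|_F\le C\|g\|_F$.
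\end{enumerate}
\end{corollary}
\begin{proof}
By~\eqref{eq:resolvent}, $\|\Phi\Sigma^{1/2}\|_2^2\le C\bar f$. Lemma~\ref{lem:freq}(b) then gives $\|J(E)\|_2^2\le C\Gamma\bar f\|E\|_F^2$. From $\langle g,E\rangle=2\langle U,J(E)\rangle$ we obtain $\Gamma\le C\Gamma^{1/2}\bar f$, which proves (a).

By~\eqref{eq:deltastar}, $0\le\Tr(\Delta\Sigma)=\Tr\big((2D^\top\NN_K-D^\top RD)Y_*\big)$, so $\|D\|_F\le C\|\NN_K\|$. Lemma~\ref{lem:freq}(a) at $\omega=0$ gives $\|\NN_K\|\le C\|g\|_F\|A_K\|$. Thus $\|D\|_F\le C\|g\|_F(1+\|D\|_F)$, which proves (b).
\end{proof}

Part (b) is essentially the estimate of~\cite{CJS}. The next lemma says that the Hessian is nearly constant on an ellipsoid around each stabilizing gain, much as for a self-concordant function. Its proof is in Appendix~\ref{app:hessian}.

\begin{lemma}\label{lem:hessian}
For every $\epsilon>0$ there is $\Lambda_0\ge1$, depending only on $\epsilon$ and the data, with the following property. Let $K\in\HH$, $\Lambda\ge\Lambda_0$ and $P=G_K+\Lambda\Gamma^2I$. If $\|F\|_P\le1$, then $K+F\in\HH$ and
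\[
-\epsilon P\preceq\nabla^2f(K+F)-G_K\preceq\epsilon P.
\]
\end{lemma}

\section{Gradient Descent on $\HH$}\label{sec:gd}
This section concerns the iteration
\begin{equation}\label{eq:gd}
K_{j+1}=K_j-\eta_j\nabla f(K_j),\qquad\eta_j>0.
\end{equation}

\begin{theorem}\label{thm:gd}
Let $K_0\in\HH$ and $\bar f=2+f(K_0)-f(K_*)$. The stepsize rule of \S\ref{sec:rule} produces stabilizing gains $K_0,\dots,K_{j_0}$ of decreasing cost, where
\[
j_0\le C\bar f\,(\log\bar f)^{d+1}.
\]
From $K_{j_0}$, the iteration~\eqref{eq:gd} can be continued inside $\HH$ as follows.
\begin{enumerate}
\item The constant stepsize $1/(2h_d)$ gives $\|K_j-K_*\|_F\le\big(1-\frac{h_1}{4h_d}\big)^{j-j_0}$ for all $j\ge j_0$.
\item If $h_1,\dots,h_d$ are distinct, there are stepsizes for which $K_j=K_*$ at some $j\le j_0+d(d+1)/2$.
\end{enumerate}
\end{theorem}

\begin{remark}
For any LQR problem, the hypothesis of (b) holds for almost every choice of units for the states and inputs. Indeed, a change of units replaces $Y_*\otimes R$ by $\Theta(Y_*\otimes R)\Theta$, where $\Theta=\Theta_1\otimes\Theta_2$ with $\Theta_1,\Theta_2$ positive diagonal. The discriminant of the characteristic polynomial is a polynomial in the entries of $\Theta_1$ and $\Theta_2$. By the Courant--Fischer theorem, it is nonzero when the ratios between the ordered diagonal entries of $\Theta$ are large.
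\end{remark}

We prove the theorem through two lemmas, one for the approach to $K_*$ and one for the final steps.

\subsection{Choosing the stepsizes}\label{sec:rule}
Fix $\epsilon=10^{-d-1}/d$ and $\Lambda=\max\{\Lambda_0,\,9d\,10^{2d}\}$, with $\Lambda_0$ from Lemma~\ref{lem:hessian}. The iteration is divided into \emph{phases}. It stops when a phase would start at a gain $K$ with $\|\nabla f(K)\|_F\le\delta$, where $\delta>0$ is a constant chosen in the proof of the theorem.

A phase that starts at $K$, with gradient $g$, uses $\mu=\Lambda\Gamma^2$ and $P=G_K+\mu I$ throughout. Let $p_1\ge\dots\ge p_d\ge\mu$ be the eigenvalues of $P$, with orthonormal eigenvectors $E_1,\dots,E_d$. At the current iterate $K'$, compute
\[
z_k=p_k^{-1/2}\langle\nabla f(K'),E_k\rangle,\qquad k=1,\dots,d,
\]
and use the stepsize
\begin{equation}\label{eq:rule}
\eta=1/p_i,\qquad\text{where } i \text{ maximizes } 10^{-k}p_k|z_k| \text{ over } k.
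\end{equation}
We call $i$ the \emph{level} of the step. The step is \emph{short} if $p_i\ge4\mu$ and \emph{long} otherwise. The phase ends after its first long step, or as soon as the norm of the gradient falls below $\|g\|_F/2$.

The idea is that short steps quickly remove the components of the gradient along which the curvature is high. Once these are small, a long step is safe, and it lowers the cost by a fixed amount.

\begin{lemma}\label{lem:phase}
Consider a phase starting at $K\in\HH$ with $f(K)\le f(K_0)$ and $g\neq0$. It has at most $(C\log\bar f)^d$ steps, and all its iterates are stabilizing. A step of size $\eta$ from $K'$ lowers the cost by at least $\frac13\eta\|\nabla f(K')\|_F^2$.
\end{lemma}
\begin{proof}
Use the coordinates $u_k=p_k^{1/2}\langle K'-K,E_k\rangle$, so that $|u|=\|K'-K\|_P$. In these coordinates the gradient of $f$ is $z$. By Lemma~\ref{lem:hessian}, the ball $|u|\le1$ lies in $\HH$, and on it the Hessian is within $\epsilon$ of $\diag(1-\mu/p_k)$ in spectral norm. A step of level $i$ replaces $u$ by $u-w$, where $w_k=(p_k/p_i)z_k$. By~\eqref{eq:rule}, $|w_k|\le10^{k-i}|z_i|$, whence
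\begin{equation}\label{eq:w}
\sum_{k<i}|w_k|\le\tfrac19|z_i|,\qquad |w|\le10^d|z_i|.
\end{equation}

\emph{One step.} Suppose that $u$ and $u-w$ both lie in the unit ball. We have $z_kw_k\ge0$ for all $k$, and $z_kw_k\ge w_k^2$ for $k\ge i$. With~\eqref{eq:w}, this gives $|w|^2\le\frac{82}{81}z^\top w$. The cost therefore drops by at least
\[
z^\top w-\tfrac{1+\epsilon}2|w|^2\ge\tfrac13z^\top w=\frac{\|\nabla f(K')\|_F^2}{3p_i}.
\]
The new gradient is $z_k^+=z_k-(1-\mu/p_k)w_k+\xi_k$, where $|\xi|\le\epsilon|w|$ and so $\sum_k|\xi_k|\le|z_i|/10$. Assume now that the step is short. Then $|z_k-(1-\mu/p_k)w_k|$ is at most $|z_k|$ for $k>i$, and at most $|z_i|/4$ for $k=i$. For $k<i$ it is at most $|w_k|$, because $z_k$ and $w_k$ have the same sign and $|z_k|\le|w_k|$. Put $\Pi_l=\sum_{k\le l}|z_k|$. Since $\frac19+\frac14+\frac1{10}<\frac12$, a short step of level $i$ satisfies
\begin{equation}\label{eq:Pi}
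\Pi_l^+\le\Pi_l-\tfrac12|z_i|\quad(l\ge i),\qquad \Pi_i^+\le\tfrac12\Pi_i.
\end{equation}

\emph{The phase stays in the ball.} Initially $\Pi_d\le\pi_0$, where $\pi_0=\sqrt{d/\mu}\,\|g\|_F\le\sqrt{d/\Lambda}$. Suppose that the steps taken so far were short and stayed in the ball. By~\eqref{eq:Pi}, their values $|z_i|$ add up to at most $2\pi_0$, and still $\Pi_d\le\pi_0$. By~\eqref{eq:w}, the total length of these steps and the next one is at most $3\cdot10^d\pi_0\le1$. By induction, every step of the phase stays in the ball.

\emph{Counting.} Before each step we have $\|\nabla f(K')\|_F\ge\|g\|_F/2$. Also $p_1/\mu\le C\bar f$ by Corollary~\ref{cor:bounds}(a). Thus a step of level $i$ is taken only if
\[
\Pi_i\ge|z_i|\ge10^{-d}|w|\ge\frac{10^{-d}\sqrt\mu\,\|g\|_F}{2p_1}\ge\frac{\pi_0}{C\bar f}.
\]
Consider a run of consecutive short steps whose levels are all at most $l$. By~\eqref{eq:Pi}, $\Pi_l$ starts at no more than $\pi_0$, never increases during the run, and is at least halved by each step of level $l$. So level $l$ occurs at most $L=C\log\bar f$ times in the run. The length of such a run is therefore at most $t_l$, where $t_0=0$ and $t_l=L+(L+1)t_{l-1}$. The phase has at most $t_d+1=(L+1)^d$ steps.
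\end{proof}

\subsection{Exact termination}
Near $K_*$, a step of size close to $1/h_i$ removes the $i$th component of the error, provided that this component is not negligible compared with the others. The next lemma first makes all components comparable, one at a time, and then removes them together. It uses nothing specific to LQR.

\begin{lemma}\label{lem:local}
Let $\phi$ be $C^2$ on a neighborhood of $0\in\RR^d$, with $\nabla\phi(0)=0$ and $\nabla^2\phi(0)=\diag(h_1,\dots,h_d)$, where the $h_i$ are positive and distinct. From every sufficiently small $x$, at most $d(d+1)/2$ gradient steps with suitable positive stepsizes lead to $0$, through points of norm $O(|x|)$.
\end{lemma}
\begin{proof}
Call $x\ne0$ \emph{$(k,c)$-balanced} if $|x_i|\ge c|x|_\infty$ for all $i$ in some set $\mathcal I$ of $k$ indices. Every $x\neq0$ is $(1,1)$-balanced. We claim that for each $k\le d$ and $c\in(0,1]$ there is $c'\in(0,1]$ such that, from every sufficiently small $(k,c)$-balanced $x$, some $k$ steps through points of norm $O(|x|)$ lead to $0$ or to a $(k+1,c')$-balanced point. For $k=d$ only the first outcome is possible. Applying the claim for $k=1,\dots,d$ proves the lemma.

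For $\eta\in\RR^{\mathcal I}$, let $y(\eta)$ be the result of $k$ steps from $x$ with the stepsizes $\eta_l$, $l\in\mathcal I$, taken in increasing order of $l$. As $\rho\to0$, the maps $v\mapsto\nabla\phi(\rho v)/\rho$ tend to $v\mapsto\nabla^2\phi(0)v$ in $C^1$ on bounded sets. Hence, as $x\to0$ subject to $|x_i|\ge c|x|_\infty$ for $i\in\mathcal I$,
\[
b(\eta):=\Big(\frac{y_i(\eta)}{x_i}\Big)_{i\in\mathcal I}\ \longrightarrow\ b^0(\eta):=\Big(\prod_{l\in\mathcal I}(1-\eta_lh_i)\Big)_{i\in\mathcal I}
\]
in $C^1$ on bounded sets. The map $b^0$ vanishes at $\eta^0=(1/h_l)_{l\in\mathcal I}$. Its Jacobian $M$ there is diagonal, with nonzero entries $-h_i\prod_{l\ne i}(1-h_i/h_l)$. Choose a closed ball around $\eta^0$, inside the positive orthant, on which $\|I-M^{-1}(b^0)'\|\le1/4$. There is $\tau_0\in(0,1]$ such that, for all small $x$ and all $\tau\in[0,\tau_0]$, the map
\[
\eta\mapsto\eta-M^{-1}\big(b(\eta)-\tau(1,\dots,1)^\top\big)
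\]
sends this ball into itself with Lipschitz constant $1/2$. Its fixed point depends continuously on $\tau$. We obtain a continuous family of endpoints $y^\tau$ with $y_i^\tau=\tau x_i$ for $i\in\mathcal I$. The stepsizes are bounded, so all iterates have maximum norm at most $C_1|x|_\infty$ for a constant $C_1\ge1$.

If $k=d$, take $\tau=0$. Otherwise let $\psi(\tau)=\max_{j\notin\mathcal I}|y_j^\tau|-\tau|x|_\infty$, and note that $\psi(0)\ge0$. If $\psi(\tau)=0$ for some $\tau$, then $|y^\tau|_\infty=\tau|x|_\infty$, so $y^\tau$ is zero or $(k+1,c)$-balanced. If $\psi$ has no zero, then $\psi(\tau_0)>0$, so $y^{\tau_0}$ is $(k+1,c\tau_0/C_1)$-balanced.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
Choose a ball $\mathcal B\subset\HH$ centered at $K_*$, of radius at most $1$, on which $\frac12h_1I\preceq\nabla^2f\preceq2h_dI$. If the $h_i$ are distinct, take it so small that Lemma~\ref{lem:local}, in an orthonormal eigenbasis of $\nabla^2f(K_*)$, applies to each of its points with all iterates in $\HH$. By Corollary~\ref{cor:bounds}(b), there is $\delta>0$, depending only on the data, such that $\|\nabla f(K)\|_F\le\delta$ implies $K\in\mathcal B$.

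By Lemma~\ref{lem:phase}, the iterates are stabilizing and the cost decreases. A phase that ends with a long step lowers the cost by at least
\[
\frac{(\|g\|_F/2)^2}{3\cdot4\mu}\ge\frac{\delta^2}{48\Lambda(1+\delta)^2},
\]
so there are at most $C\bar f$ such phases. Every other phase halves the norm of the gradient. At the start of a phase this norm lies in $(\delta,C\bar f^2]$, by Corollary~\ref{cor:bounds}(a), so at most $C\log\bar f$ phases of the second kind occur in a row. There are thus at most $C\bar f\log\bar f$ phases, and Lemma~\ref{lem:phase} gives the bound on $j_0$.

Now $K_{j_0}\in\mathcal B$. On $\mathcal B$, the map $K\mapsto K-\nabla f(K)/(2h_d)$ fixes $K_*$ and has Lipschitz constant at most $1-h_1/(4h_d)$. This gives (a), and Lemma~\ref{lem:local} gives (b).
\end{proof}

\section{Natural Gradient and Quasi-Newton Iterations on $\HH$}\label{sec:qn}
The quasi-Newton iteration of~\cite{BMM} is
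\begin{equation}\label{eq:qn}
K_{j+1}=T_{\eta_j}(K_j),\qquad T_\eta(K)=K-2\eta R^{-1}\NN_K.
\end{equation}
The stepsize $1/2$ gives Kleinman's update $T_{1/2}(K)=R^{-1}B^\top X_K$. For a controllable system, that update never reaches $K_*$ from another gain. Indeed, $T_{1/2}(K)=K_*$ means $B^\top\Delta=0$, which by~\eqref{eq:delta} forces $De^{A_Kt}B\equiv0$ and hence $D=0$. Varying the stepsize changes the picture.

\begin{theorem}\label{thm:qn}
Let $r=\rank B$ and $\nu=rn-r(r-1)/2$. For every $K_0\in\HH$ there are an integer
\[
k\le\min\{mn,\ \nu+1\}
\]
and stepsizes $\eta_0,\dots,\eta_{k-1}\in(0,1)$ for which~\eqref{eq:qn} gives $K_k=K_*$. All iterates are stabilizing, and $X_{K_0}\succeq X_{K_1}\succeq\dots\succeq X_{K_k}=X_*$. If $K_0=R^{-1}B^\top Z$ for a symmetric $Z$, one can take $k\le\nu$.
\end{theorem}

\begin{corollary}\label{cor:ngd}
Suppose that $R=\rho I$, as is always the case when $m=1$. Then Theorem~\ref{thm:qn} holds for natural gradient descent, $K_{j+1}=K_j-2\eta_j\NN_{K_j}$, with stepsizes in $(0,1/\rho)$.
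\end{corollary}
\begin{proof}
A natural gradient step of size $\eta$ is $T_{\rho\eta}$.
\end{proof}

Let us describe the idea before giving the proof. The step $T_1$ turns out to reverse $\NN_K$ exactly. By the intermediate value theorem, one step can therefore annihilate any one linear functional of $\NN_K$. Moreover, $K$ and $T_1(K)$ have the same segment of possible successors. This lets the sign changes of successive steps combine, as in the Borsuk--Ulam theorem, so that $k$ steps can annihilate $k$ functionals at once.

\subsection{A reflection of the stabilizing set}
For $0<\eta<1$, part (a) below is~\cite[Lemma 6.2]{BMM}. What we need in addition is the endpoint $\eta=1$.

\begin{lemma}\label{lem:reflect}
Let $K\in\HH$ and $\eta\in[0,1]$. Then:
\begin{enumerate}
\item $T_\eta(K)\in\HH$ and $X_{T_\eta(K)}\preceq X_K$;
\item $X_{T_1(K)}=X_K$, $\ \NN_{T_1(K)}=-\NN_K$, and $\ T_\eta(T_1(K))=T_{1-\eta}(K)$.
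\end{enumerate}
\end{lemma}
\begin{proof}
Put $L=T_\eta(K)$. Substituting $K=L+2\eta R^{-1}\NN_K$ into~\eqref{eq:lyap} gives
\begin{equation}\label{eq:square}
A_L^\top X_K+X_KA_L+Q+L^\top RL+4\eta(1-\eta)\NN_K^\top R^{-1}\NN_K=0.
\end{equation}
Suppose that $A_Lv=i\omega v$ with $\omega$ real. Multiplying~\eqref{eq:square} by $v\ct$ and $v$ cancels the first two terms, and the other three are nonnegative. Hence $Qv=0$ and $Lv=0$. Then $Av=i\omega v$, so $v=0$ by the standing assumptions. Thus no eigenvalue of $A_L$ meets the imaginary axis as $\eta$ runs over $[0,1]$. As $T_0(K)=K\in\HH$, it follows that $L\in\HH$.

Subtracting the Lyapunov equation for $L$ from~\eqref{eq:square}, we find
\[
X_K-X_L=4\eta(1-\eta)\int_0^\infty e^{A_L^\top t}\NN_K^\top R^{-1}\NN_Ke^{A_Lt}dt\succeq0.
\]
For $\eta=1$ this gives $X_L=X_K$, and so $\NN_L=RL-B^\top X_K=-\NN_K$. The last identity in (b) now follows from~\eqref{eq:qn}.
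\end{proof}

\subsection{Finite termination}
\begin{proposition}\label{prop:BU}
Let $K\in\HH$ and let $\ell:\RR^{m\times n}\to\RR^k$ be linear. Then at most $k$ steps of~\eqref{eq:qn}, with suitable stepsizes in $(0,1)$, lead from $K$ to a gain $L$ with $\ell(\NN_L)=0$.
\end{proposition}
\begin{proof}
We may assume $k\ge1$. It suffices to find stepsizes in $[0,1]$. Indeed, by Lemma~\ref{lem:reflect}(b), a step $T_0$ can be deleted, a step $T_1$ can be merged with its successor, and a final step $T_1$ can be deleted because it only changes the sign of $\NN$. Each of these operations shortens the sequence.

Suppose that no such stepsizes exist. Then, for $0\le j\le k$, we have continuous maps into the unit sphere $\mathcal S^{k-1}\subset\RR^k$,
\[
\gamma_j:[0,1]^j\to\mathcal S^{k-1},\qquad \gamma_j(\eta_1,\dots,\eta_j)=\frac{\ell(\NN_L)}{|\ell(\NN_L)|},\quad L=T_{\eta_j}\circ\dots\circ T_{\eta_1}(K).
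\]
By Lemma~\ref{lem:reflect}(b), the restriction of $\gamma_j$ to a facet of the cube, as a function of the remaining variables, is
\begin{itemize}
\item $\gamma_{j-1}$ on each facet $\eta_i=0$;
\item $\gamma_{j-1}$ composed with the reflection $\eta_{i+1}\mapsto1-\eta_{i+1}$ on the facet $\eta_i=1$, for $i<j$;
\item $-\gamma_{j-1}$ on the facet $\eta_j=1$.
\end{itemize}

\emph{Chains from the cubes.} We use singular chains with coefficients in $\mathbb Z_2$. Let $\alpha$ be the antipodal map of $\mathcal S^{k-1}$ and $\theta=\mathrm{id}+\alpha_\#$, so that $\theta^2=0$ and $\theta\partial=\partial\theta$. Let $q_j$ be the barycentric subdivision of $[0,1]^j$. That is, $q_j$ is the sum, over all complete flags of faces, of the affine simplex whose vertices are the centers of these faces in order of dimension. The chain $q_j$ is invariant under coordinate reflections, and $\partial q_j$ is the sum of the copies of $q_{j-1}$ in the $2j$ facets.

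Put $c_j=(\gamma_j)_\#q_j$. For $i<j$, the facets $\eta_i=0$ and $\eta_i=1$ both contribute $c_{j-1}$ to $\partial c_j$, and so they cancel. The two facets with $i=j$ contribute $c_{j-1}$ and $\alpha_\#c_{j-1}$. Therefore
\begin{equation}\label{eq:chains}
c_0\text{ is a single point},\qquad\partial c_j=\theta c_{j-1}\quad(1\le j\le k).
\end{equation}

\emph{No such chains exist in $\mathcal S^{k-1}$.} This is the homological form of the Borsuk--Ulam theorem (see~\cite{Walker}); we recall the argument. Let $e_1,\dots,e_k$ be the standard basis. For $0\le j\le k-1$, let $s_j$ be the sum of the radial projections of the $2^j$ simplices $[\pm e_1,\dots,\pm e_j,e_{j+1}]$. Then $s_0$ is a point and $\partial s_j=\theta s_{j-1}$. Moreover, $\theta s_{k-1}$ generates the reduced homology group $\tilde H_{k-1}(\mathcal S^{k-1})=\mathbb Z_2$.

We construct $j$-chains $b_j$, for $0\le j\le k-1$, such that $\zeta_j=c_j+s_j+\theta b_j$ is a reduced cycle. Take $b_0=0$. If $j<k-1$, then $\tilde H_j(\mathcal S^{k-1})=0$, so $\zeta_j=\partial b_{j+1}$ for some $b_{j+1}$, and
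\[
\partial\zeta_{j+1}=\theta(c_j+s_j+\zeta_j)=\theta^2b_j=0.
\]
The homeomorphism $\alpha$ acts as the identity on $\tilde H_{k-1}(\mathcal S^{k-1})=\mathbb Z_2$, so $\theta\zeta_{k-1}$ is a boundary. By~\eqref{eq:chains}, $\theta s_{k-1}=\theta\zeta_{k-1}+\partial c_k$ is then a boundary too, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qn}]
Apply Proposition~\ref{prop:BU} with an isomorphism $\ell:\RR^{m\times n}\to\RR^{mn}$. After at most $mn$ steps we obtain $L\in\HH$ with $\NN_L=0$, that is, $L=K_*$.

Next let $\mathcal V=\{R^{-1}B^\top Z:Z=Z^\top\}$. The symmetric matrices $Z$ with $B^\top Z=0$ form a space of dimension $(n-r)(n-r+1)/2$, so $\dim\mathcal V=\nu$. If $K\in\mathcal V\cap\HH$, then $R^{-1}\NN_K\in\mathcal V$, and hence $T_\eta(K)\in\mathcal V$. For $K_0\in\mathcal V$ we may therefore apply the proposition with a map $\ell$ into $\RR^\nu$ that is injective on $R\mathcal V$, and reach $K_*$ in at most $\nu$ steps. An arbitrary $K_0\in\HH$ is sent into $\mathcal V$ by the single step $T_{1/2}$. Stability and monotonicity follow from Lemma~\ref{lem:reflect}(a).
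\end{proof}

The stepsizes need not be chosen all at once. They can be found in blocks of at most $2m$, each by a rank test that does not involve $K_*$. Let $W_K$ solve $A_K^\top W_K+W_KA_K+\NN_K^\top\NN_K=0$.

\begin{proposition}\label{prop:blocks}
For $K\in\HH$ we have $\ker W_K=\ker(X_K-X_*)$. If $K\ne K_*$, then for some $k\in\{1,2\}$, at most $km$ steps of~\eqref{eq:qn} with suitable stepsizes in $(0,1)$ lower the rank of $W_K$ by at least $k$. In particular, $K_*$ can be reached in at most $m\rank W_{K_0}$ steps.
\end{proposition}
\begin{proof}
By~\eqref{eq:delta}, $\ker\Delta$ is the largest $A_K$-invariant subspace of $\ker D$. Since $\NN_K=RD-B^\top\Delta$ vanishes on it, $\ker\Delta\subseteq\ker W_K$. Conversely, \eqref{eq:sylv} gives $\Delta=\int_0^\infty e^{A_*^\top t}D^\top\NN_Ke^{A_Kt}dt$, which vanishes on $\ker W_K$.

On $\ker\Delta$ the matrices $A_*$ and $A_K$ agree, so this subspace is $A_*$-invariant. It is proper if $K\neq K_*$. It then lies in a real $A_*$-invariant subspace $\mathcal W$ whose dimension is larger by $k\in\{1,2\}$. Along the iteration, $X-X_*$ is positive semidefinite and nonincreasing, so $\NN$ continues to vanish on $\ker\Delta$. Apply Proposition~\ref{prop:BU}, with $\ell$ the restriction to a complement of $\ker\Delta$ in $\mathcal W$. In at most $km$ steps we reach a gain $L$ such that $\NN_L$ vanishes on $\mathcal W$. Completing the square in~\eqref{eq:deltastar}, written for $L$, gives
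\[
0\preceq X_L-X_*\preceq\int_0^\infty e^{A_*^\top t}\NN_L^\top R^{-1}\NN_Le^{A_*t}dt.
\]
The right side vanishes on $\mathcal W$, so $\mathcal W\subseteq\ker(X_L-X_*)=\ker W_L$.
\end{proof}

\subsection{Optimality for single-input systems}
Let $m=1$, and write $a_K(s)=\det(sI-A_K)$. For any gain $L$ we have $a_L/a_K=1+(L-K)\Phi B$. In particular $S=R^{1/2}a_*/a_K$, and Lemma~\ref{lem:freq}(b) reads $|a_*/a_K|^2=1-2\operatorname{Re}(R^{-1}\NN_K\Phi B)$. For $L=T_\eta(K)$ we conclude that, on the imaginary axis,
\begin{equation}\label{eq:poly}
\operatorname{Re}(a_L\overline{a_K})=(1-\eta)|a_K|^2+\eta|a_*|^2.
\end{equation}
For $\eta=1/2$ this is the continuous-time form of Wilson's iteration for spectral factorization~\cite{Wilson}.

\begin{theorem}\label{thm:lower}
Let $m=1$ and let $(A,B)$ be controllable. Let $\mathcal Z_k$ be the set of $K_0\in\HH$ from which~\eqref{eq:qn} can reach $K_*$ in at most $k$ steps, with arbitrary real stepsizes and stabilizing iterates. Then $\mathcal Z_k$ is semialgebraic, of dimension at most $k$. Consequently, for almost every $K_0\in\HH$, the least possible number of steps is exactly $n$.
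\end{theorem}
\begin{proof}
We first show that for fixed $\eta\in\RR$ and $L\in\HH$, only finitely many $K\in\HH$ satisfy $T_\eta(K)=L$. For $\eta=1$ this holds because $T_1$ is an involution. Otherwise put $b=2(1-\eta)a_K-a_L$. By~\eqref{eq:poly},
\[
|b|^2=|a_L|^2-4\eta(1-\eta)|a_*|^2
\]
on the imaginary axis. Thus $L$ and $\eta$ determine the polynomial $b(s)b(-s)$, which leaves finitely many possibilities for the real polynomial $b$. Each of them determines $a_K$, and by controllability $a_K$ determines $K$.

Now $\mathcal Z_0=\{K_*\}$, and $\mathcal Z_{k+1}$ is the projection of the semialgebraic set $\{(K,\eta)\in\HH\times\RR:T_\eta(K)\in\mathcal Z_k\}$. The map $(K,\eta)\mapsto(T_\eta(K),\eta)$ sends this set into $\mathcal Z_k\times\RR$ with finite fibers. Semialgebraic maps do not raise dimension, and those with finite fibers preserve it~\cite{BCR}. Hence $\dim\mathcal Z_{k+1}\le\dim\mathcal Z_k+1$. So $\mathcal Z_{n-1}$ is a null set, whereas $\mathcal Z_n=\HH$ by Theorem~\ref{thm:qn}.
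\end{proof}

\section{A Numerical Example}\label{sec:example}
When $m=1$ and the optimal closed-loop poles are real and distinct, the terminating stepsizes have a closed form in terms of these poles. Let $\lambda$ be one of them and $\hat K=T_1(K)$. Equation~\eqref{eq:poly} with $\eta=1$ is the polynomial identity
\[
a_{\hat K}(s)a_K(-s)+a_K(s)a_{\hat K}(-s)=2a_*(s)a_*(-s),
\]
whose right side vanishes at $s=\lambda$. The numbers $a_K(-\lambda)$ and $a_{\hat K}(-\lambda)$ are positive, and $a_{T_\eta(K)}=(1-\eta)a_K+\eta a_{\hat K}$. So the stepsize
\begin{equation}\label{eq:explicit}
\eta=\frac{a_K(-\lambda)}{a_K(-\lambda)+a_{\hat K}(-\lambda)}\in(0,1)
\end{equation}
places a closed-loop pole at $\lambda$. The same identity shows that later steps keep this pole.

Take the double integrator $\dot x_1=x_2$, $\dot x_2=u$, with $Q=\diag(4,5)$ and $R=1$. Here $K_*=(2,3)$, with poles $-1$ and $-2$. For $K=(k_1,k_2)$ we have $a_K(s)=s^2+k_2s+k_1$ and $B^\top X_K=(X_{12},X_{22})$, where
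\[
X_{12}=\frac{4+k_1^2}{2k_1},\qquad X_{22}=\frac{5+k_2^2+2X_{12}}{2k_2}.
\]
Starting from $K_0=(1,1)$, formula~\eqref{eq:explicit} gives the following steps.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ccccc}
j&K_j&T_1(K_j)&\lambda&\eta_j&K_{j+1}\\\hline
0&(1,1)&(4,10)&-2&\frac15&(\frac85,\frac{14}5)\\
1&(\frac85,\frac{14}5)&(\frac52,\frac{13}4)&-1&\frac49&(2,3)
\end{array}
\]
The second iterate is exactly optimal. Two Kleinman steps from the same gain give approximately $(2.05,\,3.58)$.

\section{Concluding Remarks}\label{sec:conclusion}
The quasi-Newton directions for continuous-time LQR connect every stabilizing gain to the optimal one by at most $mn$ segments inside $\HH$, whatever the conditioning of the problem. Generically, the plain gradient directions also reach the optimum in finitely many steps, and their number is nearly linear in the initial cost.

Several questions remain. Our lower bound covers only $m=1$. We do not know whether gradient descent can always terminate when $\nabla^2f(K_*)$ has repeated eigenvalues, as happens for $R=I$ and $m\ge2$. The same question is open for natural gradient descent with general $R$, unless the input is first rescaled by $R^{1/2}$. Finally, our statements assume exact arithmetic, and the bound in Theorem~\ref{thm:gd} grows rapidly with $mn$; it describes the dependence on $K_0$ for a fixed system.

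\appendix
\section{Bounding the Hessian in Lemma~\ref{lem:hessian}}\label{app:hessian}
Put $\beta=\Lambda^{-1/2}\le1$. The constants $C$ below do not depend on $\Lambda$. By the definition of $P$ and Lemma~\ref{lem:freq}(b), for every $E$,
\begin{equation}\label{eq:norms}
\Gamma\|E\|_F\le\beta\|E\|_P,\qquad\|J(E)\|_2\le\|E\|_P,\qquad\|S\|_\infty\le C\Gamma.
\end{equation}
Let $\|F\|_P\le1$ and $K'=K+F$. Primes will denote quantities evaluated at $K'$.

\emph{Stability.} By~\eqref{eq:norms}, $\|F\Psi S\|_\infty$ and $\|SF\Psi\|_\infty$ are at most $C\beta$. Take $\Lambda_0$ so large that this is at most $1/2$. By the maximum principle, the same bounds hold on the closed right half-plane. So
\[
\Omega=(I+F\Psi S)^{-1},\qquad\tilde\Omega=(I+SF\Psi)^{-1}
\]
are stable, with $\|\Omega\|_\infty,\|\tilde\Omega\|_\infty\le2$ and $\|\tilde\Omega-I\|_\infty\le C\beta$, and they satisfy $S\Omega=\tilde\Omega S$. Since $\Psi S=\Phi B$, we have $\det(sI-A_{K'})=\det(sI-A_K)\det(I+F\Psi S)$. Hence $K'\in\HH$.

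\emph{Perturbation formulas.} The resolvent identity $\Phi'=\Phi-\Phi BF\Phi'$ gives $F\Phi'=\Omega F\Phi$ and $\Phi'B=\Phi B\Omega$. Therefore
\begin{equation}\label{eq:perturb}
S'=S\Omega=\tilde\Omega S,\qquad U'-U=SF\Phi'\Sigma^{1/2}=\tilde\Omega J(F),
\end{equation}
and in particular $\|U'-U\|_2\le2$. By~\eqref{eq:resolvent}, $\Phi'\Sigma^{1/2}=\Phi\Sigma^{1/2}-\Psi(U'-U)$, so
\[
J'(E)=\tilde\Omega\big(J(E)-SE\Psi(U'-U)\big).
\]
Together with~\eqref{eq:norms}, this yields
\begin{equation}\label{eq:J}
\|J'(E)-J(E)\|_2\le C\beta\|E\|_P,\qquad\|J'(E)\|_2\le C\|E\|_P.
\end{equation}

\emph{The Hessian.} As $F\to0$, \eqref{eq:perturb} gives $U'=U+J(F)-SF\Psi J(F)+O(\|F\|_F^3)$. Since $f-f(K_*)=\|U\|_2^2$, at every stabilizing gain we have
\[
\nabla^2f(K)[E,E]=2\|J(E)\|_2^2-4\langle U,SE\Psi J(E)\rangle.
\]
Apply this formula at $K'$. By~\eqref{eq:J}, its first term differs from $\langle E,G_KE\rangle$ by at most $C\beta\|E\|_P^2$. For the second term, write
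\[
\langle U',S'E\Psi J'(E)\rangle=\langle U,S(\Omega E\Psi)J'(E)\rangle+\langle U'-U,S\Omega E\Psi J'(E)\rangle.
\]
We bound the first summand by Lemma~\ref{lem:freq}(c), with $V=\Omega E\Psi$ and $W=J'(E)$, and the second by the Cauchy--Schwarz inequality. Each is at most $C\Gamma\|E\|_F\|J'(E)\|_2\le C\beta\|E\|_P^2$ in absolute value. Hence
\[
\big|\nabla^2f(K')[E,E]-\langle E,G_KE\rangle\big|\le C\beta\|E\|_P^2.
\]
Enlarging $\Lambda_0$ so that $C\beta\le\epsilon$ completes the proof.\qed

\end{document}
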